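\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\par\vspace{8pt}\noindent{\bf #1:} }
\newcommand{\eop}{\hfill$\Box$\par\vspace{4pt}}
\newcommand{\nf}[1]{\overline{#1}}
\newcommand{\loose}{\rightsquigarrow}

\begin{document}
\begin{center}
{\Large\bf A Trichotomy for Higher-Order Unification\\[3pt]
with Bounded Occurrences of Functional Unknowns\\[3pt]
over a First-Order Signature}\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Dowek \cite{Dowek} decides second-order unification when no functional
unknown is repeated. We determine exactly how much repetition can be
allowed, at all orders. The equations have atomic type, the signature is
first-order with a constant and a symbol of arity at least two, and
first-order unknowns are unrestricted. Fix the types of the functional
unknowns and a bound on the number of occurrences of each of them. If no
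repetition is allowed, unification is polynomial. If the only repetition
allowed is a second occurrence of one unknown of type $\iota\to\iota$, it is
NP-complete. In every other case it is undecidable. For instance no
algorithm decides, given first-order terms $t_1,t_2,t_3$, the solvability of
$$F(a)=t_1\qquad F(f(a,a))=t_2\qquad F(f(f(a,a),a))=t_3.$$
We also show that, under a mixed prefix, one unknown of type $\iota\to\iota$
occurring twice and three second-order unknowns of unrestricted arity
occurring once already give undecidability.

\section{An Algorithm for Problems of Excess at Most One}

Terms are simply typed $\lambda$-terms with one atomic type $\iota$. They
are compared modulo $\alpha\beta\eta$ and written in long normal form. The
signature is finite and {\it first-order}: its symbols have types
$\iota\to\cdots\to\iota\to\iota$, and one of them, $a$, has type $\iota$.
Free variables are called {\it unknowns} and may have any type. An unknown
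is {\it first-order} if its type is $\iota$, and {\it functional} otherwise.
A {\it problem} is a finite set of equations between terms of type $\iota$.
A {\it solution} is a substitution that makes the two sides of each equation
equal. Every type $U$ has a closed term $a_U=\lambda y_1\ldots y_k.\,a$, so
a solvable problem has a closed solution.

The {\it weight} of a type is the number of its arrows. The {\it excess} of
a problem is the sum, over its unknowns $X$, of
$$(\mbox{weight of the type of }X)\times(\mbox{number of occurrences of }X-1).$$
First-order unknowns contribute nothing. The second-order problems of excess
zero are the linear problems of \cite{Dowek}. In a problem of excess one, an
unknown $F:\iota\to\iota$ occurs twice and the other functional unknowns
occur once.

\head{Proposition 1} {\it Problems of excess zero are decidable in
polynomial time. A problem of excess one reduces in polynomial time to a
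first-order problem or to a {\rm flat} problem. A flat problem has a set $V$
of first-order unknowns and consists of {\rm definitions}
$x=g(x_1,\ldots,x_k)$, with $x,x_i\in V$, $g$ in the signature and $k\geq0$,
together with two equations
$$F(s)=t\qquad F(s')=t'\qquad(s,s',t,t'\in V).$$
An unknown may have several definitions, or none.}

\vspace{4pt}
Consider an outermost subterm $X(u_1,\ldots,u_k)$ whose head is a functional
unknown occurring once. It is not under an abstraction, because abstractions
appear only inside arguments of unknowns of order at least three, and these
unknowns occur once. Replace it by a new first-order unknown $x$. Solvability
is unchanged: we can give $x$ the value of the subterm, or give $X$ the
constant function that returns the value of $x$. Repeat this as long as
possible. If no functional unknown remains, apply first-order unification
\cite{PW}. Otherwise only the two occurrences of $F$ remain. Then, as in the
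superficial form of \cite{Amiot,Dowek}, name each subterm by a first-order
unknown, and identify the names of the two sides of each equation. \eop

The two equations on $F$ say that $t$ rewrites to $t'$ in one parallel step
with the rule $s\to s'$, a rule that is itself unknown. This reading of two
occurrences comes from \cite{Levy,LV}. We split the condition into an
equality of normal forms and two inclusions between sets of positions.

Fix first-order terms $l$ and $r$ such that $r$ is not a subterm of $l$.
Variables, if there are any, are treated as constants. Let $\Rightarrow$ be
the least relation such that $l\Rightarrow r$, and
$g(u_1,\ldots,u_k)\Rightarrow g(v_1,\ldots,v_k)$ whenever $k\geq 0$ and
$u_i\Rightarrow v_i$ for all $i$. Thus $u\Rightarrow v$ if and only if
$F(l)=u$ and $F(r)=v$ for some value of $F$.

We define the {\it reduct} $\nf u$ of $u=g(u_1,\ldots,u_k)$ by induction. If
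$g(\nf{u_1},\ldots,\nf{u_k})=r$, we say that $u$ is {\it marked} and we put
$\nf u=l$. Otherwise $\nf u=g(\nf{u_1},\ldots,\nf{u_k})$. Let $M(u)$ be the
set of positions of the marked subterms of $u$. For a finite set $M$ of
positions, let $\partial M$ be the set of its elements that are proper
prefixes of elements of $M$. The operator $\partial$ is monotone, and
$ip\in\partial^mM(u)$ if and only if $p\in\partial^mM(u_i)$. Let $h(u)$ be
the least $m$ such that $\partial^mM(u)=\emptyset$, that is, the largest
number of marked subterms along a branch of $u$.

\head{Lemma 2} {\it
\begin{enumerate}
\item[(a)] The term $r$ is not a subterm of $\nf u$. If $r$ is not a subterm
of $u$, then $M(u)=\emptyset$. If $M(u)=\emptyset$ then $\nf u=u$, and
otherwise $l$ is a subterm of $\nf u$. In particular $M(l)=\emptyset$,
$M(r)=\{\varepsilon\}$ and $\nf l=\nf r=l$.
\item[(b)] Let $\nf u=\nf v$. If $u$ and $v$ are both marked or both
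unmarked, they have the same head and $\nf{u_i}=\nf{v_i}$ for all $i$.
Otherwise the unmarked one is $l$.
\item[(c)] A term $u$ is determined by $\nf u$ and $M(u)$. The family of the
sets $M(u)$ with a given reduct $\nf u$ is closed under $\cup$ and
$\partial$, and on this family $\partial$ distributes over $\cup$.
\item[(d)] We have $u\Rightarrow v$ if and only if $\nf u=\nf v$,
$M(u)\subseteq M(v)$ and $\partial M(v)\subseteq M(u)$.
\item[(e)] Only finitely many terms have a given reduct and a given value
of $h$.
\end{enumerate}}

Each claim of (a) follows by a direct induction on $u$.

For (b), if both terms are marked or both are unmarked, then applying their
heads to the reducts of their arguments gives the same term, namely $r$ or
$\nf u$. Suppose that $v$ is marked and $u$ is not. Then
$g(\nf{u_1},\ldots,\nf{u_k})=l$, so no $\nf{u_i}$ contains $l$. By (a),
$M(u)=\emptyset$ and $u=\nf u=l$.

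The first claim of (c) follows from (b) by induction. For $\nf u=\nf v$,
define $u\sqcup v$ as $g(u_1\sqcup v_1,\ldots,u_k\sqcup v_k)$ in the first
case of (b), and as the marked term in the second. By induction its reduct
is $\nf u$ and $M(u\sqcup v)=M(u)\cup M(v)$. Define $u^-$ as $l$ if $u=r$,
and as $g(u_1^-,\ldots,u_k^-)$ otherwise. The only marked term with no
marked proper subterm is $r$. So by induction the reduct of $u^-$ is $\nf u$
and $M(u^-)=\partial M(u)$. For distributivity, it is enough to show that a
position $p\in M(u)$ that is a prefix of an element of $M(v)$ belongs to
$M(v)$. Here $M(u)$ and $M(v)$ are nonempty, so neither term is $l$ and the
first case of (b) applies. This settles $p=\varepsilon$, and for $p=ip'$ we
use induction on $u_i$ and $v_i$.

The direct implication of (d) is an induction on the definition of
$\Rightarrow$. For the converse we use induction on $u$. In the first case
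of (b), the three conditions pass to the arguments. In the second case, $v$
is the marked term and $u=l$. Then $\partial M(v)=\emptyset$, so
$M(v)=\{\varepsilon\}$ and $v=r$ by (c).

For (e), induction shows that the symbols of $u$ occur in $\nf u$ or in $r$,
and that
${\rm depth}(u)\leq{\rm depth}(\nf u)+h(u)\,{\rm depth}(r)$. \eop

We can now describe the algorithm, which is nondeterministic. Take a flat
problem. If its definitions together with $t=t'$ are unifiable, accept, since
$F$ can be a constant function. Otherwise every closed solution $\theta$ has
$\theta s\neq\theta s'$, and one of these two terms is not a subterm of the
other. Guess which one, and exchange the two equations on $F$ if necessary.
We are then looking for a {\it proper} solution: a closed solution in which
$\theta s'$ is not a subterm of $\theta s$. Guess the head $g$ of
$\theta s'$ and add a definition $s'=g(z_1,\ldots,z_k)$, with new unknowns
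$z_i$ added to $V$.

Next guess a set $W$ of unknowns that have a definition, with $s'\in W$.
These are the ones whose values are meant to be marked. Let $\rho$ be a new
unknown. Let $E_W$ be the first-order problem consisting of $t=t'$ and, for
each definition $x=g(x_1,\ldots,x_k)$,
\begin{itemize}
\item this definition itself, if $x\notin W$,
\item the equations $x=s$ and $\rho=g(x_1,\ldots,x_k)$, if $x\in W$.
\end{itemize}
Let $\delta:V\times V\to{\mathbb N}\cup\{\infty\}$ be the greatest function
such that
\begin{equation}\label{delta}
\begin{gathered}
\delta(x,x)=0,\qquad\delta(t,t')=0,\qquad\delta(t',t)\leq1,\\
\delta(x,z)\leq\delta(x,y)+\delta(y,z),\qquad
\delta(x_i,y_i)\leq\delta(x,y).
\end{gathered}
\end{equation}
The last inequality is required for all definitions $x=g(x_1,\ldots,x_k)$
and $y=g(y_1,\ldots,y_k)$ with $x$ and $y$ both in $W$ or both outside $W$.
The function $\delta$ exists because the solutions of (\ref{delta}) are
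closed under pointwise suprema. The algorithm accepts if the following two
conditions hold.
\begin{itemize}
\item[(A)] The problem $E_W$ has a most general unifier $\sigma$, and
$\sigma\rho$ is not a subterm of $\sigma x$ for any $x\in V$.
\item[(B)] There is a function $d:V\to{\mathbb N}$ such that
\begin{itemize}
\item $d(s)=0$, $d(s')=1$, and $d(x)\leq d(y)+\delta(x,y)$ for all $x,y$;
\item for each definition $x=g(x_1,\ldots,x_k)$ with $x\in W$, we have
$d(x)\geq1$ and $d(x)\geq 1+d(x_i)$ for all $i$;
\item for each definition $x=g(x_1,\ldots,x_k)$ with $x\notin W$, we have
$d(x)\geq d(x_i)$ for all $i$, and $d(x)=0$ if $\sigma x=\sigma s$.
\end{itemize}
\end{itemize}

\head{Lemma 3} {\it If the flat problem has a proper solution, then (A) and
(B) hold for some $W$.}

\vspace{4pt}
Let $\theta$ be a proper solution, $l=\theta s$ and $r=\theta s'$. Let $W$
be the set of the defined unknowns whose value is marked. By Lemma 2(d) and
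the definition of reducts, the substitution $x\mapsto\nf{\theta x}$,
$\rho\mapsto r$ solves $E_W$. It is therefore an instance of a most general
unifier $\sigma$. No reduct contains $r$, so (A) holds.

If $\nf{\theta x}=\nf{\theta y}$, let $\delta'(x,y)$ be the least $m$ with
$\partial^mM(\theta x)\subseteq M(\theta y)$. Otherwise let
$\delta'(x,y)=\infty$. By Lemma 2(b,d) and the monotonicity of $\partial$,
the function $\delta'$ satisfies (\ref{delta}), so $\delta'\leq\delta$. Put
$d(x)=h(\theta x)$. Then $d(x)\leq d(y)+\delta'(x,y)\leq d(y)+\delta(x,y)$.
Suppose that $x\notin W$ has a definition and that $\sigma x=\sigma s$. Then
$\theta x$ is unmarked and has the same reduct as the marked term $r$, so
$\theta x=l$ and $d(x)=0$. The other conditions of (B) follow from the
definition of $h$. \eop

\head{Lemma 4} {\it If (A) and (B) hold for some $W$, then the flat problem
has a solution.}

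\vspace{4pt}
Put $l=\sigma s$ and $r=\sigma\rho$. By (A), Lemma 2 applies, and each
$\sigma x$ with $x\in V$ is its own reduct and has no marked subterm. The
function equal to $0$ when $\sigma x=\sigma y$, and to $\infty$ otherwise,
satisfies (\ref{delta}). Hence $\delta(x,y)<\infty$ implies
$\sigma x=\sigma y$.

Call a substitution $\theta$ {\it admissible} if $\nf{\theta x}=\sigma x$
and $h(\theta x)\leq d(x)$ for all $x\in V$. For example $\sigma$ is
admissible. If $D$ is a definition $y=g(y_1,\ldots,y_k)$, write $y_D$ for
$y$ and $\theta D$ for $g(\theta y_1,\ldots,\theta y_k)$. Let $\theta$ be
admissible. By (A), the term $\theta D$ has reduct $\sigma y_D$, and it is
marked if and only if $y_D\in W$. By (B), $h(\theta D)\leq d(y_D)$. Lemma
2(c) gives a unique substitution $\theta'$ on $V$ such that
$\nf{\theta'x}=\sigma x$ and
\begin{equation}\label{fix}
M(\theta'x)=\bigcup_{D\,:\,\delta(y_D,x)<\infty}
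\partial^{\,\delta(y_D,x)}M(\theta D).
\end{equation}
It is admissible, because $d(y_D)-\delta(y_D,x)\leq d(x)$.

The map $\theta\mapsto\theta'$ is monotone for inclusion of the sets
$M(\theta x)$. These sets are empty for $\sigma$, and by Lemma 2(e) there are
finitely many admissible substitutions on $V$. So iteration from $\sigma$
reaches a fixed point $\theta$. Apply $\partial^{\,\delta(x,z)}$ to
(\ref{fix}). Distributivity and the triangle inequality give
\begin{equation}\label{lip}
\partial^{\,\delta(x,z)}M(\theta x)\subseteq M(\theta z)
\qquad\mbox{whenever }\delta(x,z)<\infty.
\end{equation}

Let $D$ be a definition $x=g(x_1,\ldots,x_k)$. We show that
$\theta x=\theta D$. These terms have the same reduct, and
$M(\theta D)\subseteq M(\theta x)$ by (\ref{fix}). It remains to prove that
$\partial^mM(\theta D')\subseteq M(\theta D)$ for each definition $D'$ of an
unknown $y$ with $m=\delta(y,x)<\infty$.
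\begin{itemize}
\item Suppose that $x$ and $y$ are both in $W$ or both outside $W$. The
inclusion then holds at the root. By Lemma 2(b), $D'$ has the form
$y=g(y_1,\ldots,y_k)$. So $\delta(y_i,x_i)\leq m$, and (\ref{lip}) gives the
inclusion below the root.
\item If $x\in W$ and $y\notin W$, then $\theta D'=l$ by Lemma 2(b), and
$M(\theta D')$ is empty.
\item If $x\notin W$ and $y\in W$, then $\sigma x=\sigma y=\sigma s$, so
$d(x)=0$. By (\ref{fix}),
$\partial^mM(\theta D')\subseteq M(\theta x)=\emptyset$.
\end{itemize}
Thus $\theta$ solves all the definitions. From $d(s)=0$ we get $\theta s=l$.
The term $\theta s'$ is marked and $d(s')=1$, so $\theta s'=r$. Finally
(\ref{lip}) and Lemma 2(d) give $\theta t\Rightarrow\theta t'$, which
provides the value of $F$. \eop

\head{Proposition 5} {\it Solvability of problems of excess at most one is
in NP.}

\vspace{4pt}
The algorithm is correct by Lemmas 3 and 4, and its guesses have polynomial
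size. Condition (A) and the equalities $\sigma x=\sigma s$ are tested in
polynomial time on a representation of $\sigma$ with shared subterms.

The number $\delta(x,y)$ is the least bound that has a finite derivation from
(\ref{delta}), or $\infty$ if there is none. In such a derivation, bounds
never decrease from a premise to its conclusion. So there is an optimal
derivation in which no pair $(x,y)$ is repeated along a branch. Hence
$|V|^2$ rounds of applying all the inequalities compute $\delta$, and the
numbers involved have $O(|V|^2)$ bits. Condition (B) is a system of
difference constraints, which a shortest path algorithm solves in polynomial
time. \eop

Like the linear class in \cite{Dowek}, this class can be combined with
second-order matching \cite{HL}.

\head{Corollary 6} {\it Solvability is decidable for problems $N_1\cup N_2$
whose unknowns have order at most two, where each equation of $N_1$ has a
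closed side and $N_2$, taken alone, has excess at most one.}

\vspace{4pt}
Name the arguments of the functional unknowns of $N_2$ by new first-order
unknowns. After this, substituting closed terms cannot increase the excess
of $N_2$. Let $\theta$ be a closed solution. Call an occurrence in $N_1$
{\it erased} if it lies in an argument that the value of an enclosing
unknown ignores. If an unknown has an occurrence that is not erased, the body
of its value is no larger than the closed side of that equation. The
restriction of $\theta$ to these unknowns already solves $N_1$. So it is
enough to enumerate the partial closed substitutions within this size bound
that solve $N_1$, apply each of them to $N_2$, and use Proposition 5. \eop

\head{Remark} For the lower bounds we assume that the signature has a symbol
$g$ of arity at least two. Write $f(x,y)$ for $g(x,y,a,\ldots,a)$. Our
problems will use only $a$ and $f$. In a solution, replace $g$ by
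$\lambda x_1\ldots x_k.\,f(x_1,x_2)$ and each other symbol, of type $U$ say,
by $a_U$. The result is again a solution. So we may assume that the signature
is $\{a,f\}$. We put
$$b=f(a,a),\qquad c=f(b,a),\qquad
\langle u_1,\ldots,u_p\rangle=f(u_1,f(u_2,\ldots f(u_p,c)\ldots)).$$

\head{Proposition 7} {\it Solvability of the problems $F(a)=t_1$,
$F(r)=t_2$, where $r,t_1,t_2$ are first-order terms over $\{a,f\}$, is
NP-hard.}

\vspace{4pt}
We reduce 3-colourability. Take a graph without loops and orient its edges.
For $i=1,2,3$, let $p_i$ be a list of new unknowns, one for each edge. For a
vertex $v$, let $u_v$ be the list whose entry for an edge is $a$ if $v$ is
its source, $b$ if $v$ is its target, and a new unknown otherwise. Put
$r=f(f(f(a,p_3),p_2),p_1)$. With new unknowns $x_v,y_v,z_v$, let $t_1$ list
the $x_v$ and let $t_2$ list the terms $f(f(f(x_v,y_v),z_v),u_v)$. Here
$l=a$, so the problem says that, for each vertex,
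$$x\Rightarrow n_3,\qquad\mbox{where }n_1=f(x,y),\ n_2=f(n_1,z),\
n_3=f(n_2,u).$$
We omit the index $v$ and the substitution.

In a solution, $\nf x=\nf{n_3}$. Some $n_i$ is marked, since otherwise
$\nf x$ would be a proper subterm of itself. If $n_3$ is marked, then
$\nf u=p_1$. Otherwise $\nf x=f(\nf{n_2},\nf u)$. If moreover $n_1$ is
marked, then $\nf x=f(f(a,p_3),p_2)$ and $\nf u=p_2$. If only $n_2$ is
marked, then $\nf x=f(a,p_3)$ and $\nf u=p_3$. Give $v$ a colour $i$ such
that $\nf{u_v}=p_i$. A marked term has reduct $a$, so no node on the spine of
the list $u_v$ is marked, and the entries of $p_i$ are the reducts of those
of $u_v$. As $\nf a=a$ and $\nf b=b$, adjacent vertices have different
colours.

Conversely, take a 3-colouring. Set the entry of $p_i$ for an edge to $b$ if
its target has colour $i$, and to $a$ otherwise. For a vertex of colour $i$
we can then make $u=p_i$. For $i=1,2,3$ respectively, take $(x,y,z)$ to be
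$$(a,\ p_3,\ p_2),\qquad (f(f(a,p_3),p_2),\ p_1,\ p_3),\qquad
(f(a,p_3),\ p_2,\ p_1).$$
In each case $n_3$ is $x$ with its leftmost leaf replaced by $r$. \eop

\section{Four Undecidable Classes of Problems of Excess Two}

We first exhibit an undecidable problem about sets of binary words of a
common, unknown length. We then store such sets in the last level of an
almost complete tree. The symbol $f$ adds a letter at the left of the words,
and the functional unknowns add a letter at the right.

Let $\Sigma=\{0,1\}$. A {\it local condition} is a propositional formula
$\Phi$ whose atoms are $0w\in X_i$, $1w\in X_i$, $w0\in X_i$ and
$w1\in X_i$, for $1\leq i\leq q$. It is {\it satisfiable} if there are
$n\geq0$ and $X_1,\ldots,X_q\subseteq\Sigma^{n+1}$ such that $\Phi$ holds for
every $w\in\Sigma^n$. This is a labelling problem on de Bruijn graphs. Other
labelling problems on these graphs arise in modal unification \cite{GM}.

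\head{Lemma 8} {\it Satisfiability of local conditions is undecidable.}

\vspace{4pt}
Consider deterministic two-counter machines started with zero counters. It is
undecidable whether the counters stay bounded. Otherwise halting would be
decidable, contrary to \cite{Minsky}: an unbounded run does not halt, and a
bounded run can be simulated until it halts or repeats a configuration.

Given a machine, we build a finite set of transitions $(p,\alpha,\beta,p')$
with $\alpha,\beta\in\Sigma$. Such a transition leads from $(p,\alpha w)$ to
$(p',w\beta)$. With words of length $N$, the counter values $x,y$ are
represented by $1^z01^x01^y0$, where $z=N-3-x-y$.

Consider a branch of an instruction, going from the control state $p$ to the
control state $p'$. Take the pairs of words of equal length that represent
the counters before and after this step. Read letter by letter, they form a
regular language over $\Sigma\times\Sigma$, because each of the three zeros
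moves by at most one place. For example, incrementing the first counter gives
$$(1,1)^*(1,0)(0,1)(1,1)^*(0,0)(1,1)^*(0,0).$$
Insert an automaton for this language between $p$ and $p'$, with new inner
states. The first word of each pair ends with its third zero. So a passage
through this automaton that starts on a representation reads exactly this
representation and leaves the next one.

Add a path of three transitions labelled $(1,0)$ from a new state {\sf start}
to the initial control state. From the first three states of this path, and
from every control state, add a transition labelled $(0,0)$ to a new state
{\sf fail}. Then {\sf fail} is reachable from $({\sf start},1^N)$ if and only
if $N<3$ or the run of the machine reaches $x+y=N-3$. The sum $x+y$ changes
by at most one at each step. Hence the run is bounded if and only if
{\sf fail} is unreachable for some $N\geq1$.

Take a set $X_p$ for each state $p$, and one more set $P$. Let $\Phi$ be the
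conjunction of
\begin{itemize}
\item $\alpha w\in X_p\ \to\ w\beta\in X_{p'}$, for each transition
$(p,\alpha,\beta,p')$,
\item $(1w\in P\leftrightarrow w1\in P)\ \to\ 1w\in X_{\sf start}$,
\item $0w\notin X_{\sf fail}$ and $1w\notin X_{\sf fail}$.
\end{itemize}
Suppose that $\Phi$ is satisfied, and let $N=n+1$. The second clause at
$w=1^n$ gives $1^N\in X_{\sf start}$. So $X_p$ contains all the words
reachable in state $p$, and {\sf fail} is unreachable. Conversely, suppose
that {\sf fail} is unreachable for $N=n+1$. Let $X_p$ be the set of words
reachable in state $p$, and let $P$ be the set of words whose number of
leading ones is even. If $w$ contains a zero, exactly one of $1w$ and $w1$ is
in $P$. So $\Phi$ is satisfied. \eop

A {\it tree} is a closed term of type $\iota$ over $\{a,f\}$. Its positions
are words over $\Sigma$, the letter $0$ standing for the left argument. Let
$I(u)$ be the set of positions of $f$ in $u$, and $u|_p$ the subtree at $p$.
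The trees $a$, $b$, $c$ have depths $0$, $1$, $2$. We write
\begin{itemize}
\item $u\nearrow v$ if $v$ is obtained from $u$ by replacing some leaves
(possibly none) by $b$,
\item $u\searrow v$ if $u$ is obtained from $v$ by replacing some leaves
(possibly none) by $c$.
\end{itemize}
To treat the four classes together, we also use a weaker relation $\loose$.
It is the least relation such that $a\loose a$, $a\loose b$, $c\loose a$,
$u\loose a$ for every $u$ of depth at least three, and
$f(u_0,u_1)\loose f(v_0,v_1)$ whenever $u_0\loose v_0$ and $u_1\loose v_1$.
It contains $\nearrow$ and $\searrow$. If $u\loose v$, the following hold.
\begin{itemize}
\item[(L1)] If $w\alpha\in I(v)$ with $\alpha\in\Sigma$, then $w\in I(u)$.
\item[(L2)] If $p\in I(u)$ is a leaf of $v$, then $u|_p$ is $c$ or has depth
at least three.
\item[(L3)] If the words of $I(u)$ have length at most $m$ and the leaves of
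$v$ have depth at least $m$, then $I(u)\subseteq I(v)$.
\end{itemize}
The first two follow by induction. For the third, a word of
$I(u)\setminus I(v)$ would have a prefix $p$ that is a leaf of $v$. By (L2),
$I(u)$ would then contain a word of length $|p|+1>m$.

A {\it system} is a finite set of constraints $u\nearrow v$ and
$u\searrow v$, where $u$ and $v$ are built from variables with $f$ alone. An
assignment of trees to the variables is a {\it strict solution} if it
satisfies the constraints. It is a {\it loose solution} if it satisfies them
when both arrows are read as $\loose$.

\head{Lemma 9} {\it From a local condition $\Phi$ one can compute a system
that has a strict solution if $\Phi$ is satisfiable, and no loose solution
otherwise.}

\vspace{4pt}
Let $K_m$ be the complete tree of depth $m$, so that $I(K_m)=\Sigma^{<m}$.
The first constraint is $k\nearrow f(k,k)$. (Its form
$F(b)=f(F(a),F(a))$ is a familiar example, see \cite{CP}.) Every $K_n$
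satisfies it. Conversely, let $k\loose f(k,k)$ and $w\in I(k)$. For each
letter $\alpha$, (L1) shows that $\alpha w$ without its last letter is in
$I(k)$. Repeating this, we find that all the words of length $|w|$ are in
$I(k)$. So $k=K_n$ for some $n$. From now on $m$ stands for $n$ plus a fixed
number, so that $K_m$ is the value of a fixed term in $k$.

For $X\subseteq\Sigma^m$, let $X^c=\Sigma^m\setminus X$. The {\it code}
$[X]_m$, of {\it level} $m$, is the tree with $I([X]_m)=\Sigma^{<m}\cup X$.
The constraints
$$K_m\nearrow x\qquad x\nearrow K_{m+1}$$
hold strictly for every code $x$ of level $m$. By (L1) they hold loosely for
no other tree. We impose them on every variable that stands for a set.

Say that some constraints {\it express} a relation between sets if two
things hold for each $n$, with $k=K_n$: the codes of related sets extend to a
strict solution, and the sets coded in any loose solution are related.
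Expressible relations are closed under conjunction and existential
quantification. The constants $\emptyset$ and $\Sigma^m$ are available, with
codes $K_m$ and $K_{m+1}$. We express five relations.
\begin{enumerate}
\item $X\subseteq Y$ is expressed by $[X]_m\nearrow[Y]_m$. For a strict
solution, replace the leaves in $Y\setminus X$. For a loose one, use (L3).

\item $Z=0X\cup1Y$ is expressed by two inclusions, because
$f([X]_m,[Y]_m)=[0X\cup1Y]_{m+1}$.

\item $Y\subseteq X\Sigma$ is expressed by $[X]_m\nearrow[Y]_{m+1}$. For a
strict solution, replace the leaves in $X^c\cup Y$. For a loose one, use
(L1).

\item $Y=X^c0$ is expressed by $[Y]_{m+1}\searrow[X]_m$. Indeed, replacing
by $c$ the leaves of $[X]_m$ that are in $X^c$ gives $[X^c0]_{m+1}$. Now take
a loose solution and $w\in\Sigma^m$. If $w\notin X$, then $w$ is a leaf of
$[X]_m$. The subtree of $[Y]_{m+1}$ at $w$ has depth one or two, so it is $c$
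by (L2). Hence $w0\in Y$ and $w1\notin Y$. If $w\in X$, then $w0$ and $w1$
are leaves of $[X]_m$. By (L2) the subtrees of $[Y]_{m+1}$ at these positions
are not $b$, so $w0,w1\notin Y$.

\item $Z\cap X\subseteq U$, for subsets of $\Sigma^m$, is expressed with a
new set $Y\subseteq X^c0$, a new variable $x$ that need not be a code, and
the constraints
$$[Z]_m\nearrow x\qquad [U^c0]_{m+1}\searrow x\qquad x\nearrow[Y]_{m+1}.$$
The sets $X^c0$ and $U^c0$ are obtained by 4. If $Z\cap X\subseteq U$, take
$Y=(Z\setminus U)0$. Let $x$ be complete down to depth $m$, with the subtrees
at $w\in\Sigma^m$ shown in the table. Each row satisfies the three
constraints strictly.
$$\begin{array}{l|cccc}
 & [Z]_m & [U^c0]_{m+1} & x & [Y]_{m+1}\\ \hline
w\in U & a\mbox{ or }b & b & b & b\\
w\in Z\setminus U & b & c & c & c\\
w\notin Z\cup U & a & c & a & b
\end{array}$$
Conversely, take a loose solution. By (L1), the first constraint shows that
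the words of $I(x)$ have length at most $m+1$, and the third that the leaves
of $x$ have depth at least $m$. So (L3) gives $Z\subseteq I(x)$ and
$I(x)\subseteq I([Y]_{m+1})$. Let $w\in Z\setminus U$. Then $w0$ is a
position of $x$. The subtree of $[U^c0]_{m+1}$ at $w0$ is $b$, so $w0$ is not
a leaf of $x$, by (L2). Hence $w0\in Y$, and $w\notin X$.
\end{enumerate}
Now $Y=X^c$ amounts to $X^c0\subseteq Y\Sigma$ and
$X\cap Y\subseteq\emptyset$. Intersection is expressed by 1 and 5. So all
Boolean operations are expressible at each level. Complement and 4 give
$X0$. The equality $Y=X\Sigma$ amounts to $Y\subseteq X\Sigma$ and
$Y^c\subseteq X^c\Sigma$. Finally $X1=X\Sigma\setminus X0$.

For each set $X_i\subseteq\Sigma^{n+1}$ of $\Phi$ we can therefore introduce
subsets $A_i,B_i,C_i,D_i$ of $\Sigma^n$ with
$$X_i=0A_i\cup1B_i=C_i0\cup D_i1.$$
These are the sets of words $w$ that make the four atoms on $X_i$ true. The
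last constraints say that the Boolean combination of them given by $\Phi$
equals $\Sigma^n$. \eop

For a term $z$, let $T[z]=f(f(y,y),y)$ where $y=f(z,z)$. Let $A=T[a]$ and
$A'=f(A,A)$.

\head{Proposition 10} {\it Solvability is undecidable for each of the
following classes of problems, where the $t_i$ range over first-order terms
on the signature $\{a,f\}$.
$$\begin{array}{rl}
\mbox{(i)} & F(a)=t_1,\quad F(b)=t_2,\quad F(c)=t_3\\[2pt]
\mbox{(ii)} & F(a)=t_1,\quad F(b)=t_2,\quad G(a)=t_3,\quad G(c)=t_4\\[2pt]
\mbox{(iii)} & F(a,c)=t_1,\quad F(b,a)=t_2\\[2pt]
\mbox{(iv)} & H(\lambda z.\,T[z])=t_1,\quad H(\lambda z.\,A')=t_2
\end{array}$$}

By Lemma 9 it is enough to translate a system into a problem in such a way
that a strict solution of the system gives a solution of the problem, and a
closed solution of the problem gives a loose solution of the system.

In (i)--(iii) the terms $t_i$ are lists. The subterms
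$f(u_j,\ldots)$ along the spine of a list properly contain $c$, so they
differ from $a$, $b$ and $c$. Hence the body of the value of $F$ or $G$ has
the same spine, and the equations can be read independently on each entry.

In (i), a constraint $u\nearrow v$ contributes the entries $u,v,x$ to
$t_1,t_2,t_3$, and a constraint $u\searrow v$ contributes $v,x,u$. Each time
$x$ is a new unknown. In (ii), a constraint $u\nearrow v$ contributes $u,v$
to $t_1,t_2$, and a constraint $u\searrow v$ contributes $v,u$ to $t_3,t_4$.
These two problems are solvable exactly when the system has a strict
solution.

In (iii), a constraint of either kind contributes $u,v$ to $t_1,t_2$. On this
entry, the equations say that $v$ is obtained from $u$ by replacing, at
disjoint positions, some subtrees $a$ by $b$ and some subtrees $c$ by $a$.
This relation contains $\nearrow$ and $\searrow$ and is contained in
$\loose$, as required.

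For (iv), write $u\gg v$ if $v$ is obtained from $u$ by replacing some
disjoint subtrees of the form $T[z]$ by $A'$. The tree $z$ may vary from one
subtree to another. A closed value of $H$ has the form $\lambda g.\,B$, where
$B$ is built with $a$ and $f$ from subterms headed by $g$. Each of these
subterms becomes some tree $T[z]$ in the first equation and $A'$ in the
second, and every tree $z$ can be obtained, from $g(z)$. So the two equations
say exactly that $t_1\gg t_2$.

Let $u^+$ be $u$ with each leaf replaced by $A'$. We have
$$a^+=f(T[a],T[a])\gg f(A',A')=b^+\qquad\mbox{and}\qquad c^+=T[A]\gg A'=a^+.$$
Hence each of $u\nearrow v$ and $u\searrow v$ implies $u^+\gg v^+$.

In the other direction, define $\pi u=a$ if $u\in\{a,A,A'\}$, and
$\pi f(u_0,u_1)=f(\pi u_0,\pi u_1)$ for all other trees. We prove by
induction on $u$ that $u\gg v$ implies $\pi u\loose\pi v$. This is clear if
$u=v$. Otherwise there are two cases.
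\begin{itemize}
\item $u=T[z]$ and $v=A'$. Then $\pi v=a$. If $z=a$, then $\pi u=a$ too. If
$z\neq a$, let $y=f(z,z)$. The two immediate subtrees are different in $A$
and in $u$, and equal in $A'$, in $y$ and in $f(y,y)$. So neither $u$ nor
$f(y,y)$ is $A$ or $A'$. Thus $\pi u=f(f(\pi y,\pi y),\pi y)$, which is $c$
or has depth at least three.
\item $u=f(u_0,u_1)$ and $v=f(v_0,v_1)$ with $u_i\gg v_i$. Since $u\neq v$,
the tree $v$ properly contains $A'$, so $\pi v=f(\pi v_0,\pi v_1)$. Also
$u\neq A$, because no proper subtree of $A$ has the form $T[z]$. If $u=A'$,
then $v_0,v_1\in\{A,A'\}$, so $\pi u=a$ and $\pi v=b$. Otherwise
$\pi u=f(\pi u_0,\pi u_1)$ and the induction hypothesis applies.
\end{itemize}

Replace each variable $x$ of the system by the term $x^*$ obtained by putting
eight new unknowns at the leaves of $K_3$. Let $t_1$ list the left sides of
the constraints and $t_2$ their right sides, both lists now ending with $A'$
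instead of $c$. The subterms $f(v_j,\ldots)$ along the spine of $t_2$
properly contain $A'$, so $t_1\gg t_2$ can be read entry by entry.

A strict solution $\theta$ of the system gives a solution of the problem,
because $(\theta x)^+$ is an instance of $x^*$ and $u\mapsto u^+$ commutes
with $f$. Conversely, let $\theta$ be a closed solution of the problem. The
leaves of each $\theta x^*$ have depth at least three. So the value of a
subterm $f(u_0,u_1)$ of the system has all its leaves at depth at least four,
and is neither $A$ nor $A'$. Thus $\pi$ commutes with the symbols $f$ of the
system, and $x\mapsto\pi(\theta x^*)$ is a loose solution. \eop

\section{A Classification by Types and Numbers of Occurrences}

A {\it profile} is a finite list of distinct functional unknowns $X_i$, with
their types and with bounds $m_i\geq1$. A problem {\it has} this profile if
its functional unknowns are among the $X_i$ and each $X_i$ occurs at most
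$m_i$ times. The {\it excess} of the profile is the sum of the numbers
$w_i(m_i-1)$, where $w_i$ is the weight of the type of $X_i$.

\head{Theorem 11} {\it Fix a profile and a finite first-order signature with
a constant and a symbol of arity at least two. For equations of atomic type,
with no restriction on first-order unknowns, solvability of the problems that
have this profile is
\begin{itemize}
\item decidable in polynomial time, if the excess of the profile is zero,
\item NP-complete, if it is one,
\item undecidable, if it is at least two.
\end{itemize}}

The first two cases are Propositions 1, 5 and 7. Suppose that the excess is
at least two. If all the unknowns with $m_i\geq2$ have type $\iota\to\iota$,
then one of them has $m_i\geq3$ or there are two of them. The profile then
allows class (i) or class (ii) of Proposition 10.

Otherwise some unknown $X:U_1\to\cdots\to U_p\to\iota$ of weight at least two
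may occur twice. If all the $U_j$ are $\iota$, then $p\geq2$. We use class
(iii) and fill the additional arguments with $a$.

In the remaining case, some $U_j$ has the form $S_1\to\cdots\to S_k\to\iota$
with $k\geq1$. We imitate class (iv). As the $j$-th argument of $X$ we take
$\lambda y_1\ldots y_k.\,T[y_1']$ in the first equation and
$\lambda y_1\ldots y_k.\,A'$ in the second. Here $y_1'$ is the term of type
$\iota$ obtained by applying $y_1$ to arguments of the form $a_U$. For
$i\neq j$, the $i$-th argument is $a_{U_i}$ in both equations. The body of a
closed value $\lambda g_1\ldots g_p.\,B$ of $X$ is built with $a$ and $f$ from
subterms headed by the $g_i$. For $i\neq j$, such a subterm becomes $a$ in
both equations. For $i=j$, it becomes some tree $T[z]$ in the first and $A'$
in the second. Every $z$ is obtained, by giving $g_j$ the constant function
with value $z$ as its first argument. So the equations again say exactly that
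$t_1\gg t_2$. \eop

\head{Remark} Unification was shown undecidable by Huet at order three
\cite{Huet} and by Goldfarb at order two \cite{Goldfarb}. Farmer
\cite{Farmer91} needs only a fixed number of unary unknowns, and Levy
\cite{Levy} only two occurrences of each functional unknown. The results
closest to Proposition 10 are those of Levy and Veanes \cite{LV} and of
Ganzinger, Jacquemard and Veanes \cite{GJV}. The former prove undecidability
for two second-order unknowns occurring twice each, for a single unary
unknown, and for five occurrences with closed arguments of bounded size. The
latter prove it for a single second-order unknown occurring twice. These
results make either the arity or the number of occurrences small. Classes
(i)--(iii) make both small at once, with the three fixed arguments $a,b,c$.
By Proposition 5, no arity or number of occurrences in them can be lowered.

\head{Remark} The theorem needs a symbol of arity at least two, since
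second-order unification is decidable without one \cite{Farmer88}. It does
not classify problems in which first-order unknowns are also restricted, such
as those studied in \cite{CP}.

\section{Problems with a Mixed Prefix}

Dowek \cite{Dowek} indicates how his algorithm extends to equations of
arbitrary type, by means of the mixed prefixes of Miller \cite{Miller}. In
such a prefix, symbols are quantified universally and unknowns existentially.
The value of an unknown may use only the symbols quantified to its left.
Proposition 5 does not extend to mixed prefixes.

\head{Proposition 12} {\it Solvability of second-order problems of excess one
under a mixed prefix is undecidable. This holds for the prefixes
$$\forall a_0\ \forall f\ \exists G_0\,G_1\,G_2\ \forall a\ \exists F\
\exists z_1\ldots z_p,$$
where $a_0,a,z_i$ have type $\iota$, the unknown $F$ is unary and occurs
twice, and each $G_i$ occurs once and has unrestricted arity.}

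\vspace{4pt}
Let $\Phi$ be a local condition on $X_1,\ldots,X_q$. A {\it label} is a pair
made of a letter and a subset of $\{1,\ldots,q\}$. It records the first
letter of a word and the sets that contain the word. Let $Q$ be the set of
quadruples of labels $\varphi=(i_0,i_1,j_0,j_1)$ such that $i_0$ has letter
$0$, $i_1$ has letter $1$, and $\Phi$ is true when the memberships of
$0w,1w,w0,w1$ are given by these four labels. Then $\Phi$ is satisfiable if
and only if, for some $n$, there is a labelling $L$ of $\Sigma^{n+1}$ with
$$(L(0w),L(1w),L(w0),L(w1))\in Q\qquad\mbox{for all }w\in\Sigma^n.$$
We may assume that $Q$ is not empty.

Choose a number $m\geq3$ and distinct words $v_{\varphi,\alpha}$ of length
$m-2$, for $\varphi\in Q$ and $\alpha\in\Sigma$. Put
$P_\varphi=\{0v_{\varphi,0}01,\ 1v_{\varphi,1}01\}$. For a label $i$, let
$S_i\subseteq\Sigma^m$ consist of $1^m$ and, for each
$\varphi=(i_0,i_1,j_0,j_1)\in Q$ and each letter $\alpha$,
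\begin{itemize}
\item the word $\alpha v_{\varphi,\alpha}0$, if $i\in\{i_0,i_1\}$,
\item the word $v_{\varphi,\alpha}01$, if $i=j_\alpha$.
\end{itemize}
All these words are distinct, so
\begin{equation}\label{codes}
\begin{aligned}
P_\varphi\subseteq S_i\Sigma\ &\Longleftrightarrow\ i\in\{i_0,i_1\},\\
P_\varphi\subseteq 0S_j\cup1S_{j'}\ &\Longleftrightarrow\ (j,j')=(j_0,j_1).
\end{aligned}
\end{equation}
None of the sets $S_i$ and $P_\varphi$ is empty or full, as $S_i$ omits
$01^{m-1}$.

As in Lemma 9, write constraints saying that $k=K_n$, that $x_0$ and $x_1$
are codes of sets $Y_0,Y_1\subseteq\Sigma^{n+m}$, that $y$ is the code of a
set $Y\subseteq\Sigma^{n+m+1}$, and that
\begin{equation}\label{incl}
Y\subseteq Y_0\Sigma,\qquad Y\subseteq Y_1\Sigma,\qquad
Y\subseteq0Y_0\cup1Y_1.
\end{equation}
They use only $\nearrow$, now read as the replacement of some occurrences of
$a$ by $b$. So they translate into two equations $F(a)=t_1$ and $F(b)=t_2$.
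The relation $\nearrow$ preserves the number of occurrences of $a_0$. Hence
$k\nearrow f(k,k)$ excludes $a_0$ from $k$, and the constraints that define
codes then exclude it from $x_0$, $x_1$ and $y$.

Add the equations $G_\alpha(\ldots)=x_\alpha$ for $\alpha\in\Sigma$, where
the arguments are the trees $[S_i]_m$ for the labels $i$ with letter
$\alpha$. Add also $G_2(\ldots)=y$, where the arguments are the trees
$[P_\varphi]_{m+1}$.

The body of $G_\alpha$ cannot contain $a$, because of the prefix. It cannot
contain $a_0$, because $x_\alpha$ does not. So all its leaves are parameters.
Each argument has leaves at both depths $m$ and $m+1$, and $x_\alpha$ has
leaves only at depths $n+m$ and $n+m+1$. So all the parameters are at depth
$n$. The same reasoning applies to $G_2$. The three equations therefore say
exactly that, for every $w\in\Sigma^n$,
$$x_\alpha|_w=[S_{L(\alpha w)}]_m\qquad\mbox{and}\qquad
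y|_w=[P_{\varphi(w)}]_{m+1}$$
for some label $L(\alpha w)$ with letter $\alpha$ and some $\varphi(w)\in Q$.
Restricted to the words that begin with $w$, the inclusions (\ref{incl})
become
$$P_{\varphi(w)}\subseteq S_{L(0w)}\Sigma,\qquad
P_{\varphi(w)}\subseteq S_{L(1w)}\Sigma,\qquad
P_{\varphi(w)}\subseteq 0S_{L(w0)}\cup1S_{L(w1)}.$$
By (\ref{codes}) and the letters of the labels, these are equivalent to
$$\varphi(w)=(L(0w),L(1w),L(w0),L(w1)).$$
So the problem is solvable if and only if $\Phi$ is satisfiable. \eop

\head{Remark} If equations may have a functional type, even excess zero is
undecidable at order three. Consider the equation
$$\lambda g.\,H(\lambda z.\,g(z,F(z)))=
\lambda g.\,f(g(a,t_1),f(g(b,t_2),g(c,t_3))),$$
in which $H$ and $F$ occur once. The bound variable $g$ cannot occur in the
value of an unknown. So every subterm headed by $g$ in an instance of the
left side has the form $g(z,F(z))$, and a solution solves problem (i) of
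Proposition 10. Conversely, a solution of that problem extends to this
equation with $H=\lambda h.\,f(h(a),f(h(b),h(c)))$. The restriction to atomic
equations in Theorem 11 is therefore needed.

\end{document}
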